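# ℓ-norm and the Number of Points Needed to Compute It

Claude

*Autonomous unpublished manuscript*

AMS classification numbers: 46B07, 60F17, 68Q32

**Abstract**

The supremum of the empirical ℓ-norms of a class of functions generalizes both the VC dimension and the type 2 constant. We ask how large a sample must be to reveal this supremum. We show that for a real valued class of pseudo-dimension $d$, samples of $d$ points determine it up to an absolute constant. For a relative error $\varepsilon$ the number of points required is $d/\varepsilon^2$, up to a power of $\log(1/\varepsilon)$. In particular, the type constants of a subspace of $\ell_\infty^N$ can be computed, up to an absolute constant, with $\log N$ vectors. These results follow from an estimate on the distance between the ℓ-norm and its empirical version. The same estimate gives the optimal second order term in the uniform law of large numbers for convex symmetric classes whose fat-shattering dimension is $O(\gamma^{-p})$, $1<p<2$.

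Key words: ℓ-norm, pseudo-dimension, type, Gaussian approximation

## 1 Introduction

The ℓ-norm measures a class of functions by the Gaussian process which it indexes.

**Definition 1.1** *Let $\mathcal F$ be a uniformly bounded class of functions on $\Omega$. For a probability measure $\mu$, let $G_\mu$ be the centered Gaussian process with covariance $\mathbb E_\mu ff'$, and set*
$$\ell(\mathcal F,\mu)=\mathbb E\sup_{f\in\mathcal F}|G_\mu(f)|.$$
*Put $L_n=\sup_{\mu_n}\ell(\mathcal F,\mu_n)$, where $\mu_n$ ranges over the empirical measures of samples of size $n$, and $L=\sup_nL_n$.*

Mendelson [7] proposed $L$ as a substitute for the combinatorial dimensions of Learning Theory. It also appears in the work of Giné and Zinn [4] on uniform Donsker classes. In [7] the second moment is used instead of the first. By Kahane's inequality this is immaterial in statements which hold up to a constant. Our finer estimates concern the first moment.

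The VC dimension is witnessed by a single small set, whereas $L$ is a supremum over samples of all sizes. This suggests the question studied here: *how large must $n$ be for $L_n$ to be close to $L$?*

There is an answer in both of the main examples of [7], for unrelated reasons. If $\mathcal F$ is a $\{0,1\}$ class of VC dimension $d$, then $L\le C\sqrt d$, and a shattered set gives $L_d\ge c\sqrt d$. If $\mathcal F$ is the dual ball of a $d$-dimensional space, then $L$ is equivalent to the type 2 constant, and $L\le CL_d$ by a theorem of Tomczak-Jaegermann [13]. The first argument requires a formula for $L$ and the second requires linear structure. A general real valued class offers neither.

We will show that every class of pseudo-dimension $d$ satisfies
$$L\le CL_d,\qquad L_n\ge\Big(1-C\sqrt{d/n}\,\log^7(e+n/d)\Big)L,$$
and that the rate $\sqrt{d/n}$ cannot be improved. This contains both examples, and it is new for normed spaces too. For instance, the type constants of a subspace of $\ell_\infty^N$ are determined by $\log_2N$ vectors, although its dimension may be as large as $N$.

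Next, we show that random samples suffice. For every $\mu$ we bound the distance between $\ell(\mathcal F,\mu)$ and the mean of $\ell(\mathcal F,\mu_n)$ by an integral of the fat-shattering dimension, and we do the same for the supremum of the empirical process. If the symmetric convex hull has fat-shattering dimension $O(\gamma^{-p})$, $1<p<2$, the error is $O(n^{-(2-p)/(2p)})$, which is optimal.

Chaining (see [12]) and the combinatorial estimates of Rudelson and Vershynin [9] control such suprema only up to constant factors. Approximations with constant one are due to Chernozhukov, Chetverikov and Kato [2]. Recently, rates close to $n^{-1/2}$ were obtained for maxima of $N$ sums with a general covariance (see [3], [6]). Estimates of this kind use a single uniform bound $B$ on the functions, and even an error of $B\log N/\sqrt n$ would not be enough here. Indeed, $B$ may be of the order of $L$, so $\log^2N$ points would be required. Combined with a net, that error would give only $n^{-(2-p)/(2p+4)}$ for the classes above.

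Our proof uses the familiar soft maximum (see [1]). The new step is a chaining argument for its third derivative, carried out along a reversible Markov chain on the class. The dyadic decomposition in powers of the chain is borrowed from Littlewood–Paley theory [11].

Finally, we apply these results to the uniform law of large numbers. We show that from $n=d$ onwards its worst case rate is determined by the single number $L_d$.

## 2 Preliminary Results

Positive absolute constants are denoted by $C$ and $c$, and may differ at each occurrence. The variables $g,g_i,g_i'$ are independent standard Gaussians. The Euclidean norm is $|\cdot|$, and $N(\gamma,A)$ is the least number of closed $\ell_\infty^m$ balls of radius $\gamma$ which cover $A\subset\mathbb R^m$.

Classes are countable and consist of measurable functions. We write $B=\sup_{f,\omega}|f(\omega)|$, assume that $0<B<\infty$, and let $K$ be the symmetric convex hull of $\mathcal F$. Samples may contain repetitions. For an i.i.d. sample from $\mu$, put
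$$\ell_n(\mathcal F,\mu)=\mathbb E\,\ell(\mathcal F,\mu_n)=n^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^ng_if(\omega_i)\Big|.$$
Passing to the limit on finite subclasses shows that $\ell(\mathcal F,\mu)\le L$ for every $\mu$. The centered class is $\mathcal F^\mu=\{f-\mathbb E_\mu f:f\in\mathcal F\}$.

**Definition 2.1** *The points $\omega_1,\dots,\omega_k$ are $\gamma$-shattered by $\mathcal F$ if there are levels $h_i$ such that, for all signs $\epsilon_i$, some $f\in\mathcal F$ satisfies $\epsilon_i(f(\omega_i)-h_i)\ge\gamma$ for every $i$. The supremum of such $k$ is $\mathrm{fat}_\gamma(\mathcal F)$. The pseudo-dimension is $\sup_{\gamma>0}\mathrm{fat}_\gamma(\mathcal F)$.*

The pseudo-dimension is at most $\log_2|\mathcal F|$ and at most $\dim\operatorname{span}\mathcal F$. If it is at most $d$, then by Sauer's lemma [10], any $k\ge d$ tests of the form $f(\omega_j)>h_j$ have at most $(ek/d)^d$ joint outcomes.

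Throughout, $d\in\{1,2,\dots,\infty\}$ is an upper bound on the pseudo-dimension of $\mathcal F$, and
$$v(\gamma)=\min\{d,\mathrm{fat}_\gamma(K)\}.$$
Note that $v\ge1$ on $(0,B)$ and $v=0$ on $(B,\infty)$. If $K$ $\gamma$-shatters $k$ points then $L_k\ge\gamma\sqrt{2k/\pi}$. Hence
$$\mathrm{fat}_\gamma(\mathcal F)\le v(\gamma)\le\min\{d,\,2L^2/\gamma^2\}.\tag{2.1}$$

We need two results of Rudelson and Vershynin. The first is a special case of Theorem 4.4 in [9], and the second is Theorem 6.5 there.

**Theorem 2.2** *There are absolute constants $C$ and $0<c_0<1$ such that the following hold for $A\subset\mathbb R^m$.*

*(i) If $A\subset[-1,1]^m$, $1\le k\le m$ and $\mathrm{fat}_{c_0}(A)\le k$, then $\log N(1/2,A)\le Ck\log^2(em/k)$.*

*(ii) $\mathbb E\sup_{t\in A}\sum_ig_it_i\le C\sqrt m\int_0^\infty\sqrt{\mathrm{fat}_\gamma(A)}\,d\gamma$.*

Since $B\le\int\sqrt v$, part (ii) implies that
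$$L\le C\int_0^\infty\sqrt{v(\gamma)}\,d\gamma.\tag{2.2}$$

We also use Prékopa's theorem [8] that the marginals of a log-concave function are log-concave, and the following standard fact.

**Lemma 2.3** *If $G$ is a standard Gaussian vector and $Y$ takes at most $e^k$ values, then $\mathbb E|\mathbb E(G\mid Y)|^2\le2k$.*

**Proof:** Let $E$ be an event of positive probability and set $x=\mathbb E(G\mid E)$. By Jensen's inequality,
$$e^{|x|^2}\le\mathbb E(e^{\langle x,G\rangle}\mid E)\le e^{|x|^2/2}/\Pr(E).$$
Thus $|x|^2\le2\log(1/\Pr(E))$. Now average over the values of $Y$, whose entropy is at most $k$. ■

For a fixed $m$, put $\phi_q(x)=x\log^q(e+m/x)$ and $\phi_q(0)=0$. Since $\phi_q(x)/x$ decreases, $\phi_q$ is subadditive and $\phi_p\circ\phi_q\le\phi_{p+q}$. Also, $\phi_q(x)\le C_q\phi_q(y)$ whenever $x\le y$.

## 3 ℓ-norm and the Size of the Sample

We begin with a comparison theorem in $\mathbb R^m$. Call a random vector $\xi$ *admissible* if its coordinates are independent, have mean $0$ and variance $1$, and satisfy $\Pr\{|\xi_i|>s\}\le e^{20-2s}$ for $s\ge0$. The number 20 is chosen only to cover the vectors used below.

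**Theorem 3.1** *Let $V\ne\{0\}$ be a compact convex symmetric subset of $\mathbb R^m$, and let $T\subset V$ be finite. Let $H\ge\max\{1,\log|T|\}$ be a power of 2 and put $M=\max\{m,H\}$. Define*
$$a_k=\min\{a:N(a,V)\le e^k\},\qquad\Lambda_k=\log\frac{eM}k,\qquad\Gamma=\sum_{k\in\{1/2,1,2,4,\dots,H\}}ka_k\Lambda_k^5.$$
*Then for every $b\in\mathbb R^T$ and all admissible $\xi,\xi'$,*
$$\Big|\mathbb E\max_{t\in T}\big(b_t+\langle\xi,t\rangle\big)-\mathbb E\max_{t\in T}\big(b_t+\langle\xi',t\rangle\big)\Big|\le C\,\Gamma.$$

In the proof, $k$ and $l$ range over $\{1/2,1,2,4,\dots,H\}$. Set $\tau=\Gamma/M$, so that
$$a_k\le\tau M/k.\tag{3.1}$$
The soft maximum
$$S(y)=\tau\log\sum_{t\in T}e^{(b_t+\langle y,t\rangle)/\tau}$$
differs from the maximum by at most $\tau H\le\Gamma$. For $I\subset\{1,\dots,m\}$ and $0<u\le1$, let $g_I=(g_i1_{i\in I})_{i\le m}$ and $S^{I,u}(z)=\mathbb ES(z+\sqrt u\,g_I)$. Our aim is to estimate $\sum_{i\in I}|\partial_i^3S^{I,u}(z)|$.

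Fix $I$, $u$ and $z$. For $x\in\mathbb R^T$, let $\Phi(x)$ be the value of $S^{I,u}(z)$ when $b$ is replaced by $b+x$. Then $\partial_t\Phi(x)=p_t(x):=\mathbb E\pi_t(x)$, where $\pi(x)$ is the probability vector proportional to
$$\exp\big((x_t+b_t+\langle z+\sqrt u\,g_I,t\rangle)/\tau\big).$$
When the argument is omitted, $x=0$. Define
$$Q(t,s)=\frac{\mathbb E\pi_t\pi_s}{p_t},\qquad\Delta=1-Q.$$
Then $Q$ is a Markov kernel which is self-adjoint on $L_2(p)$. Its spectrum lies in $[0,1]$, because $\langle\alpha,Q\alpha\rangle_{L_2(p)}=\mathbb E(\sum_t\pi_t\alpha_t)^2$. Differentiating $\pi_t$ in a direction $\alpha\in\mathbb R^T$ gives
$$\partial_\alpha\log p_t=(\Delta\alpha)_t/\tau.\tag{3.2}$$

**Lemma 3.2** *For all $\alpha,\beta,\rho\in\mathbb R^T$, the third differential of $\Phi$ at $0$ satisfies*
$$|\Phi'''(\rho,\alpha,\beta)|\le2\tau^{-2}\|\rho\|_\infty\|\Delta\alpha\|_{L_2(p)}\|\Delta\beta\|_{L_2(p)}.$$

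**Proof:** The weight $\pi_t$ is jointly log-concave in $x$ and $g_I$. By Prékopa's theorem, the bilinear form $W_t=-(\log p_t)''$ is positive semidefinite. By (3.2),
$$p_t''(\alpha,\beta)=p_t\big(\tau^{-2}(\Delta\alpha)_t(\Delta\beta)_t-W_t(\alpha,\beta)\big).$$
Since $\sum_tp_t(x)\equiv1$, it follows that $\sum_tp_tW_t(\alpha,\alpha)=\tau^{-2}\|\Delta\alpha\|_{L_2(p)}^2$. Now write $\Phi'''(\rho,\alpha,\beta)=\sum_t\rho_tp_t''(\alpha,\beta)$ and apply the Cauchy–Schwarz inequality to each of the two terms. ■

For $Y:T\to\mathbb R^I$, put $\|Y\|_\infty=\max_{t,i}|Y_i(t)|$ and $\|Y\|_2^2=\sum_tp_t|Y(t)|^2$. The operator $Q$ acts on each coordinate of $Y$. Let $X(t)=(t_i)_{i\in I}$, and observe that
$$\partial_i^3S^{I,u}(z)=\Phi'''(X_i,X_i,X_i).$$
A direct application of Lemma 3.2 would involve the uniform bound on $T$ multiplied by $\log|T|$. The next lemma separates the scales.

**Lemma 3.3** *For every $k$ there is $Y^k:T\to\mathbb R^I$ such that*
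$$\|X-Y^k\|_\infty\le Ca_k\Lambda_k,\qquad\|\Delta Y^k\|_2\le C\tau\Lambda_k\sqrt{k/u}.$$
*One may take $Y^{1/2}=0$ and $Y^H=X$.*

**Proof:** Given $g_I$, select $\mathbf t\in T$ according to $\pi$. Then $\mathbf t$ has law $p$. Let $h(t)=\mathbb E(g_I\mid\mathbf t=t)$. Gaussian integration by parts gives
$$\Delta X=\frac\tau{\sqrt u}\,h.\tag{3.3}$$
By Lemma 2.3, the choice $Y^H=X$ is valid. The choice $Y^{1/2}=0$ is valid because $a_{1/2}=\max_{t\in V}\|t\|_\infty$.

Fix any other $k$. For an integer $r\ge1$, put
$$Z_r=(1-Q^r)X,\qquad P_r=\frac1r\sum_{j=0}^{r-1}Q^j.$$
We use two properties of $Z_r$. First, $Q^r$ is a Markov kernel, so $Z_r$ takes its values in the projection of $2V$ on $\mathbb R^I$. Second, if $\mathbf t'$ is selected according to $P_r(\mathbf t,\cdot)$, then $\mathbf t'$ has law $p$, and by (3.3) and reversibility,
$$Z_r(\mathbf t')=\frac{r\tau}{\sqrt u}(P_rh)(\mathbf t')=\frac{r\tau}{\sqrt u}\,\mathbb E(g_I\mid\mathbf t').$$

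By the first property, $T$ has a partition into at most $e^k$ sets, on each of which $Z_r$ has $\ell_\infty$ oscillation at most $4a_k$. Let $\bar Z_r$ be the conditional expectation of $Z_r$, under $p$, with respect to this partition. By the second property and Lemma 2.3,
$$\|Z_r-\bar Z_r\|_\infty\le4a_k,\qquad\|\bar Z_r\|_2\le r\tau\sqrt{2k/u}.\tag{3.4}$$

Let $R$ be the least power of 2 with $R\ge(M/k)^{3/2}$. Summing over $r=1,2,4,\dots,R/2$, we have the telescoping identity
$$X=Z_1+\sum_rQ^rZ_r+Q^RX.$$
Define
$$Y^k=\bar Z_1+\sum_rQ^r\bar Z_r+Q^RX.$$
Since $Q$ is a contraction in the supremum norm, $\|X-Y^k\|_\infty\le4a_k(1+\log_2R)$, which is the first estimate.

For the second, note that $r(1-q)q^r\le1-q^r\le1$ on $[0,1]$. Hence $\|\Delta Q^r\bar Z_r\|_2\le\|\bar Z_r\|_2/r$ and $\|\Delta Q^RX\|_2\le\|Z_R\|_2/R$. By (3.4),
$$\|\Delta Y^k\|_2\le(2+\log_2R)\,\tau\sqrt{2k/u}+4a_k\sqrt M/R.$$
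The last term is at most $4\tau\sqrt k$ by (3.1). ■

**Proof of Theorem 3.1:** For $k\ge1$ put $X^k=Y^k-Y^{k/2}$. Then $X=\sum_{k\ge1}X^k$ and $\|X^k\|_\infty\le Ca_{k/2}\Lambda_k$. In addition to Lemma 3.3 we have the trivial bound $\|\Delta X^k\|_2\le\sqrt{|I|}\,\|X^k\|_\infty$. Together with (3.1), these give
$$\|\Delta X^k\|_2\le C\tau J_k,\qquad\text{where}\quad J_k^2=k\Lambda_k^2\min\Big\{\frac1u,\frac{|I|M^2}{k^3}\Big\}.$$
Expand $\Phi'''(X_i,X_i,X_i)$ and apply Lemma 3.2 to each term, placing the supremum norm on the factor with the largest index. Summing over $i$ by the Cauchy–Schwarz inequality,
$$\sup_z\sum_{i\in I}|\partial_i^3S^{I,u}(z)|\le C\sum_{k\ge1}a_{k/2}\Lambda_k\Big(\sum_{1\le l\le k}J_l\Big)^2.\tag{3.5}$$

We turn to the interpolation. Let $\zeta_i=\eta_i+g_i/\sqrt2$, where the $\eta_i$ are independent with density $e^{-2|s|}$. The vector $\zeta$ is admissible, and it suffices to compare $\mathbb ES(\xi)$ with $\mathbb ES(\zeta)$.

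Let $I$ contain each index independently with probability $\theta$. Put $y_i=\zeta_i$ for $i\in I$ and $y_i=\xi_i$ otherwise, and set $\Psi(\theta)=\mathbb ES(y)$. If $\psi_i(s)$ denotes this expectation with $y_i$ replaced by $s$, then
$$\Psi'(\theta)=\sum_i\big(\mathbb E\psi_i(\zeta_i)-\mathbb E\psi_i(\xi_i)\big).$$

Let $\psi_i^u(s)=\mathbb E\psi_i(s+\sqrt u\,g)$. By the heat equation,
$$\psi_i=\psi_i^{1/2}-\frac12\int_0^{1/2}(\psi_i^u)''\,du.$$
Expand $\psi_i^{1/2}$ at $0$ to order two and $(\psi_i^u)''$ to order zero, with integral remainders. The polynomial terms have the same expectation at $\xi_i$ and at $\zeta_i$. The kernels of the remainders are bounded by $\mathbb E(|\xi_i|-|s|)_+^2$, by $\Pr\{|\xi_i|>|s|\}$, and by the same quantities for $\zeta_i$. All of these are at most $Ce^{-2|s|}$. Therefore
$$|\mathbb E\psi_i(\zeta_i)-\mathbb E\psi_i(\xi_i)|\le C\iint|(\psi_i^u)'''(s)|\,e^{-2|s|}\,ds\,\kappa(du),$$
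where $\kappa$ is the Lebesgue measure on $(0,1/2)$ plus a unit mass at $1/2$.

Given $u$, let $z_i=\eta_i+\sqrt{1/2-u}\,g_i'$ for $i\in I$ and $z_i=\xi_i$ otherwise. Then
$$\psi_i^u(s)=\mathbb E\big(S^{I,u}(z)\mid i\in I,\ z_i=s\big).$$
Conditionally on $i\in I$, the density of $z_i$ is at least $ce^{-2|s|}$. Thus the integral in $s$ above is at most $C\theta^{-1}\mathbb E\,1_{i\in I}|\partial_i^3S^{I,u}(z)|$, and
$$|\Psi(1)-\Psi(0)|\le C\int_0^1\!\!\int\mathbb E\sum_{i\in I}|\partial_i^3S^{I,u}(z)|\,\kappa(du)\frac{d\theta}\theta.\tag{3.6}$$

It remains to integrate (3.5). Put $w=(M/l)^3\ge1$. By Jensen's inequality, $\mathbb EJ_l^2\le l\Lambda_l^2\min\{1/u,\theta w\}$, and
$$\int_0^1\!\!\int\min\{1/u,\theta w\}\,\kappa(du)\frac{d\theta}\theta\le(1+\log w)\int\min\{1/u,w\}\,\kappa(du)\le C\Lambda_l^2.$$
Hence the $L_2$ norm of $J_l$ with respect to the measure in (3.6) is at most $C\sqrt l\,\Lambda_l^2$. The sum of these bounds over dyadic $l\le k$ is at most $C\sqrt k\,\Lambda_k^2$. By Minkowski's inequality, (3.6) is at most $C\sum_{k\ge1}ka_{k/2}\Lambda_k^5\le C\Gamma$. ■

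Next, we express this estimate in terms of $v$. Put
$$\chi(v,m)=\min\{v,m\}\log^7(e+m/v),\qquad\chi(0,m)=0.$$

**Corollary 3.4** *Let $\omega_1,\dots,\omega_m\in\Omega$, and let $T$ be a finite set of vectors of the form $\pm(f(\omega_i)-s)_{i\le m}$, where $f\in\mathcal F$ and $|s|\le B$. Then the conclusion of Theorem 3.1 holds with $\int_0^\infty\chi(v(\gamma),m)\,d\gamma$ in place of $\Gamma$.*

**Proof:** Let $K_m$ be the restriction of $K$ to the sample, and let $V$ be the closure of $K_m+[-B,B](1,\dots,1)$. Put $d_m=\min\{d,m\}$, $v_m=\min\{v,m\}$ and $a=a_{d_m}$.

We first reduce the cardinality of $T$. Cover the restriction of $\mathcal F$ by at most $e^{d_m}$ balls of radius $a$. In each ball, divide every coordinate into intervals of length $ad_m/m$. This requires at most $3m^2/d_m$ tests, so by Sauer's lemma at most $(3em^2/d_m^2)^{d_m}$ cells of the ball are occupied. Also divide $[-B,B]$ into $2m$ equal intervals, and separate the two signs. We obtain a partition of $T$ into at most $e^H$ sets of $\ell_\infty$ diameter at most $(ad_m+B)/m$, where $H$ is a power of 2 and
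$$d_m\le H\le C\phi_1(d_m)\le Cm.$$

Keep one point from each set and give it the largest offset $b_t$ of that set. This changes each expected maximum by at most $ad_m+B\le4\Gamma$. By Theorem 3.1, it remains to estimate $\Gamma$.

Let $\gamma_j=2^{-j}B$ and $k_j=\min\{m,\mathrm{fat}_{c_0\gamma_j}(K)\}\ge1$. By Theorem 2.2(i), after a translation and a rescaling, the part of $K_m$ in a ball of radius $\gamma_{j-1}$ is covered by $e^{C\phi_2(k_j)}$ balls of radius $\gamma_j$. Moreover, $N(2\gamma_j,V)\le2^jN(\gamma_j,K_m)$. It follows that
$$\min\{H,\log N(2\gamma_j,V)\}\le C\sum_{i=1}^j\phi_2\big(v_m(c_0\gamma_i)\big).$$
Indeed, either $k_i=v_m(c_0\gamma_i)$ for all $i\le j$, or one of the summands is $\phi_2(d_m)\ge cH$.

Since $\gamma<a_k$ implies that $\log N(\gamma,V)>k$, Fubini's theorem and the properties of $\phi_q$ give
$$\Gamma\le C\int_0^{2B}\phi_5\big(\min\{H,\log N(\gamma,V)\}\big)\,d\gamma\le C\sum_{j\ge1}\gamma_j\sum_{i=1}^j\phi_7\big(v_m(c_0\gamma_i)\big)\le C\int_0^\infty\phi_7(v_m(\gamma))\,d\gamma.$$
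Finally, $\phi_7(v_m)\le C\chi(v,m)$. ■

We can now prove the main estimate. Define
$$\mathcal E_n=\int_0^B\min\Big\{\sqrt{v(\gamma)},\ \frac{v(\gamma)}{\sqrt n}\log^7\Big(e+\frac n{v(\gamma)}\Big)\Big\}\,d\gamma.$$
This is the integral in (2.2), with a discount on the scales at which $v(\gamma)$ is much smaller than $n$.

**Theorem 3.5** *There is an absolute constant $C$ such that for every $\mathcal F$, $\mu$ and $n$,*
$$|\ell_n(\mathcal F,\mu)-\ell(\mathcal F,\mu)|\le C\mathcal E_n,\tag{3.7}$$
$$\Big|\sqrt n\,\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|-\ell(\mathcal F^\mu,\mu)\Big|\le C\mathcal E_n.\tag{3.8}$$

**Proof:** By monotone convergence we may take all suprema over a fixed finite subclass. Let $\alpha=0$ for (3.7) and $\alpha=1$ for (3.8), and put $\tilde f=f-\alpha\mathbb E_\mu f$. Set $m_j=2^jn$ and $\alpha_j=2^{-j/2}\alpha$. Let $N_j$ be a Poisson variable with mean $m_j$, independent of everything else, and define
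$$A_j=m_j^{-1/2}\,\mathbb E\max_f\Big|\sum_{i\le N_j}\Big(\alpha_j+\sqrt{1-\alpha_j^2}\,g_i\Big)\tilde f(\omega_i)\Big|.$$
The terms involving $\alpha_j$ have mean zero and, after normalization, variance $O(2^{-j})$. By the central limit theorem and the boundedness of second moments, $A_j\to\mathbb E\max_f|G_\mu(\tilde f)|$.

A Poisson sample of mean $m_j$ is obtained from one of mean $m_{j+1}$ by keeping each point with probability $1/2$. Hence $A_j$ is given by the formula for $A_{j+1}$, with the multipliers replaced by
$$\sqrt2\,\delta_i\Big(\alpha_j+\sqrt{1-\alpha_j^2}\,g_i\Big),$$
where the $\delta_i$ are independent and uniform on $\{0,1\}$. These multipliers have mean $\alpha_{j+1}$ and second moment $1$. Write them as $\alpha_{j+1}+\sqrt{1-\alpha_{j+1}^2}\,\xi_i$. Then $|\xi_i|\le4+2|g_i|$, so $\xi$ is admissible.

Condition on the larger sample and apply Corollary 3.4 to $\xi$ and a standard Gaussian vector, with the terms involving $\alpha_{j+1}$ as offsets. Since $\chi(v,m')\le C(1+m'/m)\chi(v,m)$ for all $m,m'$, averaging over $N_{j+1}$ gives
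$$|A_j-A_{j+1}|\le Cm_{j+1}^{-1/2}\int_0^B\chi(v(\gamma),m_{j+1})\,d\gamma.$$
For a fixed $v$, the series $\sum_jm_j^{-1/2}\chi(v,m_j)$ is at most $Cvn^{-1/2}\log^7(e+n/v)$. It is also at most $C\sqrt v$, since its terms decay geometrically away from $m_j\approx v$. Therefore $|A_0-\lim_jA_j|\le C\mathcal E_n$.

It remains to replace $N_0$ by $n$. Let $W(m)$ be the expected maximum in the definition of $A_0$, with exactly $m$ summands and no normalization. The summands are i.i.d. and centered, so by Jensen's inequality $W(m)$ increases and $W(m)/m$ decreases. Thus $|W(m)-W(n)|\le W(n)|m-n|/n$, and
$$|A_0-W(n)/\sqrt n|\le W(n)/n\le CL/\sqrt n\le C\mathcal E_n.$$
The second inequality uses symmetrization when $\alpha=1$. The third follows from (2.2), because $v\ge\sqrt v$. ■

This answers the question of the introduction.

**Theorem 3.6** *If the pseudo-dimension of $\mathcal F$ is at most $d<\infty$, then for every $n$,*
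$$\mathcal E_n\le CL\sqrt{d/n}\,\log^7(e+n/d),\tag{3.9}$$
$$L_n\ge\Big(1-C\sqrt{d/n}\,\log^7(e+n/d)\Big)L.$$
*In particular, $L\le CL_d$. For $0<\varepsilon<1$, one has $L_n\ge(1-\varepsilon)L$ whenever $n\ge Cd\varepsilon^{-2}\log^{14}(2/\varepsilon)$.*

**Proof:** By (2.2), $L$ is finite. By (2.1) and the substitution $\gamma=sL/\sqrt d$,
$$\mathcal E_n\le CL\sqrt{d/n}\,\Big(\log^7(e+n/d)+\int_1^\infty s^{-2}\log^7(e+ns^2/d)\,ds\Big),$$
which gives (3.9). Since $\ell_n(\mathcal F,\mu)\le L_n$, the estimate on $L_n$ follows by taking the supremum over $\mu$ in (3.7). In particular, $L\le2L_{qd}$ for some absolute integer $q$. Splitting a sample into $q$ blocks shows that $L_{qd}\le\sqrt q\,L_d$. ■

A constant factor requires $n\ge cd$ in general, since a $\{0,1\}$ class of VC dimension $d$ has $L_n\le\sqrt n$ and $L\ge c\sqrt d$. The next result shows that the order $d/\varepsilon^2$ is needed as well.

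**Theorem 3.7** *For every even $d$ there is a class of pseudo-dimension at most $d$ such that $L_n\le\big(1-\sqrt{d/(8n)}\big)L$ for all $n\ge d$.*

**Proof:** Let $q=d/2$ and let $\Omega$ consist of $q$ disjoint copies of $[0,1]$. Let $\mathcal F$ be the class of functions whose restriction to each copy is $\pm1_J$, where $J$ is empty or an interval with rational endpoints.

No function takes both values $1$ and $-1$ on the same copy. Thus the levels of the shattered points in one copy all have the same sign. Since intervals do not shatter three points, the pseudo-dimension is at most $2q$.

A copy containing $r\ge1$ sample points contributes to $\sqrt n\,\ell(\mathcal F,\mu_n)$ at most the expected range of a Gaussian walk $S_0,\dots,S_r$, with equality if the points are distinct. By Kac's formula [5], $\mathbb E\max_{0\le k\le r}S_k=\sum_{k=1}^r\mathbb ES_k^+/k$. Hence the expected range is
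$$\sqrt{2/\pi}\sum_{k=1}^rk^{-1/2}\le\sqrt{2/\pi}\,(2\sqrt r-1).$$
Large samples divided equally between the copies give $L\ge2\sqrt{2q/\pi}$. On the other hand, if a sample of size $n\ge q$ meets $q'\le q$ copies, then
$$\sqrt n\,\ell(\mathcal F,\mu_n)\le\sqrt{2/\pi}\,\big(2\sqrt{q'n}-q'\big)\le\sqrt{2/\pi}\,\big(2\sqrt{qn}-q\big).$$
Therefore $L_n\le(1-\frac12\sqrt{q/n})L$. ■

We close the section with normed spaces. For $1\le p\le2$, let $T_p(E)$ be the least constant in
$$\Big(\mathbb E\Big\|\sum_ig_ix_i\Big\|^2\Big)^{1/2}\le T_p(E)\Big(\sum_i\|x_i\|^p\Big)^{1/p},$$
and let $T_p^{(d)}(E)$ be the least constant when only $d$ vectors are allowed.

**Corollary 3.8** *Let $E$ be a finite dimensional space with $\|x\|=\sup_{f\in\mathcal F}|f(x)|$, where $\mathcal F\subset E^*$ has pseudo-dimension at most $d$ on the unit ball of $E$. Then $T_p(E)\le CT_p^{(d)}(E)$.*

**Proof:** Assume that the norms $\|x_i\|$ decrease and that $\sum_i\|x_i\|^p=1$. The first $d$ vectors contribute at most $T_p^{(d)}(E)$. For the others, consider the measure with weights proportional to $\|x_i\|^2$ at the points $x_i/\|x_i\|$. By Theorem 3.6,
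$$\mathbb E\Big\|\sum_{i>d}g_ix_i\Big\|\le L\Big(\sum_{i>d}\|x_i\|^2\Big)^{1/2}\le CL_d\,d^{1/2-1/p}\le CT_p^{(d)}(E).$$
Kahane's inequality completes the proof. ■

**Remark 1** The choice $d=\dim E$ recovers the result of [13] on type 2, up to the constant. For a subspace of $\ell_\infty^N$, $N\ge2$, one may take $d=\lfloor\log_2N\rfloor$.

For a space of $r\times r$ matrices with the operator norm, one may take $d=Cr$ instead of $r^2$. Indeed, the functionals $A\mapsto\langle Ay,z\rangle$ are quadratic in $2r$ parameters. By Warren's theorem [14], $k\ge2r$ quadratic polynomials in $2r$ variables have at most $(4ek/r)^{2r}$ strict sign patterns.

## 4 Applications to Learning Theory

The quantity behind complexity estimates is the worst case deviation
$$U_n=\sup_\mu\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|.$$
For a $\{0,1\}$ class of VC dimension $d\ge2$, it is of order $\sqrt{d/n}$ for all $n\ge d$. For a real valued class, the bound $CB\sqrt{d/n}$ may be far from the truth. Symmetrization gives $U_n\le CL/\sqrt n$, but does not tell us from which $n$ onwards this is the correct order.

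Put $L^0=\sup_\mu\ell(\mathcal F^\mu,\mu)$. Since $U_n$ is insensitive to additive constants, we normalize the class at one point.

**Theorem 4.1** *Assume that $\mathcal F$ has pseudo-dimension at most $d$ and that all its members vanish at some point $\omega_0$. Then for every $n\ge d$,*
$$c\frac{L_d}{\sqrt n}\le U_n\le C\frac{L_d}{\sqrt n},\qquad\Big|\frac{\sqrt n\,U_n}{L^0}-1\Big|\le C\sqrt{d/n}\,\log^7(e+n/d).$$

**Proof:** We have $G_\mu(f-\mathbb E_\mu f)=G_\mu(f)-G_\mu(1)\mathbb E_\mu f$ and $L_1=B\sqrt{2/\pi}$. Hence $|L-L^0|\le L_1$. The measures $(\delta_{\omega_0}+\delta_\omega)/2$ show that $L^0\ge L_1/2$. Thus $L/3\le L^0\le2L$, and the second assertion follows from (3.8) and (3.9).

Together with $L_d\le L\le CL_d$, this gives the upper bound on $U_n$ for $n\ge d$. It also gives the lower bound for $n\ge qd$, where $q$ is an absolute integer. For $d\le n\le qd$, use the fact that $U_n$ decreases. ■

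Theorem 3.5 applies to classes of infinite pseudo-dimension too, and in the following range the logarithms disappear.

**Theorem 4.2** *Let $1<p<2$ and assume that $\mathrm{fat}_\gamma(K)\le\gamma^{-p}$ for all $\gamma>0$. Then for every $\mu$ and $n$,*
$$\Big|\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|-\frac{\ell(\mathcal F^\mu,\mu)}{\sqrt n}\Big|\le C_pn^{-1/p},\qquad|\ell_n(\mathcal F,\mu)-\ell(\mathcal F,\mu)|\le C_pn^{1/2-1/p}.$$
*For every $n$ there are such a class and a measure for which both bounds are attained up to a constant.*

**Proof:** The substitution $\gamma=sn^{-1/p}$ gives
$$\mathcal E_n\le Cn^{1/2-1/p}\Big(\int_0^1s^{-p/2}\,ds+\int_1^\infty s^{-p}\log^7(e+s^p)\,ds\Big).$$
Both integrals converge, so Theorem 3.5 yields the upper bounds.

For sharpness, let $\mu$ be uniform on $16n$ points, put $a=(16n)^{-1/p}$, and let $\mathcal F$ consist of all functions with values $\pm a$. The assumption on $K$ holds. Moreover,
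$$\ell(\mathcal F,\mu)\ge\ell(\mathcal F^\mu,\mu)=a\sqrt{2(16n-1)/\pi}\ge3a\sqrt n,$$
while $\ell_n(\mathcal F,\mu)\le a\sqrt n$ and $|\mathbb E_{\mu_n}f-\mathbb E_\mu f|\le2a$. ■

**Example:** Let $1/2<s<1$, and consider a countable dense subset of the functions on $[0,1]$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^s$. Any two $\gamma$-shattered points satisfy $|x-y|^s\ge2\gamma$, so $\mathrm{fat}_\gamma(K)\le2\gamma^{-1/s}$. After a rescaling, Theorem 4.2 shows that the expected uniform deviation equals
$$n^{-1/2}\,\ell(\mathcal F^\mu,\mu)+O(n^{-s}),$$
uniformly over all probability measures $\mu$.

Thus the ℓ-norm of a class of pseudo-dimension $d$, like the VC dimension, is witnessed on $d$ points, and its value there fixes the rate of uniform convergence at every larger sample size. Two questions remain open. We do not know whether the logarithmic gap between Theorems 3.6 and 3.7 can be closed. Nor do we know whether Theorem 3.5 holds with $\mathrm{fat}_\gamma(\mathcal F)$ in place of $v(\gamma)$, since Lemma 3.3 uses the convex hull.
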